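# Sup-norm contractivity for the heat equation with memory on an interval: the sharp order of monotonicity is five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Confortola and Mastrogiacomo developed an $L^2$ theory for the controlled stochastic heat equation with a 3-monotone memory kernel. We study how far the underlying resolvent estimate can be improved to an $L^p$ estimate independent of the kernel. On an interval, the resolvent is a contraction on $L^\infty$ for all $n$-monotone kernels if and only if $n\ge5$. Sufficiency follows from an extension of a theorem of Prüss, in which log-convexity of the kernel is replaced by convexity of its fourth root. For 2-monotone kernels on an interval, and for exponential kernels in dimension $d\ge2$, no kernel-independent $L^p$ bound holds when $p\ne2$. We close with an application to the control problem on an interval.

*MSC:* 45K05, 45D05, 60H15, 93E20.

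## 1 Introduction

The aim of this paper is to find the limits of an $L^p$ theory for the controlled heat equation with memory

$$
\partial_t v=k_0\Delta v+\int_{-\infty}^t k_1(t-r)\Delta v(r)\,dr+f(t,v)+\sqrt Q\,(\gamma+\partial_tW). \tag{1.1}
$$

The equation is posed in a bounded domain $\mathcal O\subset\mathbb R^d$, with Dirichlet boundary conditions and initial data

$$
v(0)=\bar v,\qquad v(r)=0\quad(r<0).
$$

Here $W$ is a cylindrical Wiener process and $\gamma$ is a control. When $f$ and $Q$ vanish, the solution is $S(t)\bar v$, where $S$ is the *resolvent family*.

Confortola and Mastrogiacomo [4] study (1.1), with a general past, for $k_0>0$ and 3-monotone $k_1$. Thus they assume only finitely many orders of monotonicity, whereas [1] assumes complete monotonicity for a related model. Their analysis uses a uniform bound for $S(t)$ in $L^2$. Their costs, however, are integrals of pointwise functions of polynomial growth, for which the natural spaces are the $L^p$ spaces. Without memory, $S(t)$ is a contraction on all of these. We ask how much of that property survives, and obtain three answers.

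i. On an interval, $S(t)$ is a contraction on every $L^p$ whenever $k_1$ is locally integrable and nonincreasing and $k_1^{1/4}$ is convex (Theorem 4.2). This covers all 5-monotone kernels.

ii. For every $n<5$ and $k_0>0$ there are an $n$-monotone kernel in the class of [4] and a datum $0\le\bar v\le1$ on an interval whose solution exceeds $1$. Within that class, convexity of $k_1^{1/4}$ is *equivalent* to $L^\infty$ contractivity for all translates and multiples of $k_1$ and all $k_0>0$ (Theorem 5.2).

iii. For $p\neq2$, there is no $L^p$ bound uniform over 2-monotone kernels on an interval. In dimension $d\ge2$ there is none even over exponential kernels (Theorem 5.3).

For $2<n<5$ on an interval, we do not decide whether some kernel-independent bound larger than $1$ holds.

The closest earlier result is due to Prüss [6], [7, Section 4]. Put $k=k_0+\int_0^\cdot k_1$. He proved that $\hat k^{-1/2}$ is a Bernstein function when $k_1$ is nonincreasing and *log-convex*, and deduced that $S(t)$ is an average of wave propagators. Seredyńska and Hanyga [9] prove positivity results for completely monotone kernels, and the recent paper [11] takes a Bernstein property as a hypothesis. To our knowledge, log-convexity was the weakest known pointwise condition of this kind. It excludes every nonzero compactly supported kernel, and it follows from no finite order of monotonicity. Theorem 4.2 proves the Bernstein property under convexity of $k_1^{1/4}$.

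We take the representation by waves from Prüss. We also use two classical devices: linearising a power of a transform by logarithmic differentiation, and arguing at the first change of sign, in the spirit of the monotonicity theorems of renewal theory [2, 3]. The new ingredient in the positive result is the barrier of Lemma 4.1.

Section 2 contains the assumptions. In Section 3 we rewrite the resolvent as a signed average of waves. Section 4 proves the contraction property, Section 5 gives the lower bounds, and Section 6 treats the controlled equation.

### 1.1 Motivation

Consider a rod whose heat flux is $-k_0\partial_xv-k_1*\partial_xv$. Contractivity in $L^\infty$ says that, starting from a past at temperature zero, no point becomes hotter than the initial maximum of $|\bar v|$.

If $k_0=0$ and $k_1$ is smooth, heat travels at finite speed. We shall see that when

$$
4k_1(0)k_1''(0)-3k_1'(0)^2<0,
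$$

a hot front is eventually followed by a region of negative temperature. For $k_1=(1-t)_+^{n-1}$ the left side equals $(n-1)(n-5)$. This explains the number five. The substance of Theorem 4.2 is that the opposite inequality, imposed at all times, removes every other obstruction as well.

## 2 General assumptions

The following hypothesis is in force throughout.

**Hypothesis 2.1.** We have $k_0\ge0$. The function $k_1:(0,\infty)\to[0,\infty)$ is nonincreasing, convex and integrable near $0$. The function $k(t)=k_0+\int_0^tk_1$ is not identically zero.

For the positive results we add the following.

**Hypothesis 2.2.** The function $k_1^{1/4}$ is convex.

**Definition 2.3.** Let $n\ge2$ be real. A kernel $k_1\in L^1(\mathbb R_+)$ is *$n$-monotone* if
$$k_1(t)=\int_{(0,\infty)}(r-t)_+^{n-1}\,\varpi(dr)$$
for some positive measure $\varpi$.

For integer $n$ this is the usual notion, by Williamson's theorem [10]. The classes decrease with $n$, and $e^{-t}$ belongs to all of them. The kernels of [4] are the positive 3-monotone kernels.

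**Remark 2.4.** If $k_1$ is $n$-monotone, then $k_1^{1/(n-1)}(t)$ is the norm of $(\,\cdot-t)_+$ in $L^{n-1}(\varpi)$. It is therefore convex, by Minkowski's inequality. Hence Hypothesis 2.2 holds when $n\ge5$. It also holds when $k_1$ is log-convex.

We write $\hat u$ for the Laplace transform and $*$ for convolution on $\mathbb R_+$. The symbol $\|\cdot\|_p$ denotes both the $L^p(\mathcal O)$ norm and the corresponding operator norm. Functions of $x$ may be complex-valued, except in Section 6.

## 3 Reformulation of the uncontrolled equation

### 3.1 The scalar resolvent family

For $\mu\ge0$ let $s_\mu$ solve $s_\mu+\mu\,k*s_\mu=1$. Then

$$
\hat s_\mu(\lambda)=\frac1{\lambda(1+\mu\hat k(\lambda))}=\frac1{\lambda+\mu(k_0+\hat k_1(\lambda))}. \tag{3.1}
$$

The operator $S(t)$ multiplies each Dirichlet eigenfunction of $-\Delta$ with eigenvalue $\mu$ by $s_\mu(t)$. It is symmetric, so $\|S(t)\|_p=\|S(t)\|_{p'}$.

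**Lemma 3.1.** We have $|s_\mu(t)|\le1$. If the functions $k^\varepsilon$ satisfy Hypothesis 2.1 and $k^\varepsilon\to k$ in $L^1_{\rm loc}$, then $s^\varepsilon_\mu(t)\to s_\mu(t)$ for all $t,\mu\ge0$.

*Proof.* The kernel $k_1$ is a nonnegative constant plus a mixture of the functions $(r-t)_+$, and $(r-|t|)_+$ is positive definite. Hence $\int_0^tu\,(k_1*u)\ge0$ for real continuous $u$. Multiply $s_\mu'=-\mu k_0s_\mu-\mu k_1*s_\mu$ by $s_\mu$ and integrate to get the first claim.

The functions $k^\varepsilon$ are nondecreasing, hence locally uniformly bounded. The second claim follows from Gronwall's lemma applied to
$$s^\varepsilon_\mu-s_\mu=-\mu k^\varepsilon*(s^\varepsilon_\mu-s_\mu)-\mu(k^\varepsilon-k)*s_\mu.\qquad\square$$

**Remark 3.2.** The pair $(Ak_0,Ak_1)$ has scalar resolvent $s_{A\mu}(t)$, and the pair $(ak_0,a^2k_1(a\,\cdot))$ has scalar resolvent $s_\mu(at)$. Both changes preserve the classes of Section 2. In dimension one we may therefore take $\mathcal O=(0,\pi)$. Moreover, an example with one value $k_0>0$ gives an example with any other.

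### 3.2 The representation of the resolvent

In this subsection assume

$$
k_0=0,\qquad k_1(0)=1,\qquad k_1\in W^{2,\infty}(\mathbb R_+). \tag{3.2}
$$

Define

$$
m=-k_1',\qquad w=\sum_{j\ge1}4^{-j}\binom{2j}{j}m^{*j},\qquad w_0=w(0)=\tfrac12m(0),\qquad \nu=-w'.
$$

We have $0\le m^{*j}(t)\le C^jt^{j-1}/(j-1)!$, and for $j\ge2$,
$$(m^{*j})'=m(0)m^{*(j-1)}+m'*m^{*(j-1)}.$$
Thus $w\ge0$, the functions $w$ and $\nu$ grow at most exponentially, and $\nu-\frac12k_1''$ is continuous. If $k_1''(0+)$ exists, then

$$
8\nu(0+)=4k_1''(0+)-3k_1'(0)^2. \tag{3.3}
$$

Since $\hat k=(1-\hat m)/\lambda^2$, the binomial series gives, for large $\lambda$,

$$
\kappa(\lambda):=\hat k(\lambda)^{-1/2}=\lambda(1+\hat w)=\lambda+w_0-\hat\nu. \tag{3.4}
$$

Put $E_r=\sum_{j\ge1}r^j\nu^{*j}/j!$. Define a signed measure on $[0,t]$ by

$$
P_t(dr)=e^{-w_0t}\delta_t(dr)+\varrho(t,r)\,dr,\qquad
\varrho(t,r)=e^{-w_0r}\,(w+E_r+w*E_r)(t-r). \tag{3.5}
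$$

**Lemma 3.3.** Under (3.2), for all $t\ge0$ and $\xi\in\mathbb R$,

$$
s_{\xi^2}(t)=\int\cos(\xi r)\,P_t(dr). \tag{3.6}
$$

In particular, $P_t$ has total mass $1$.

*Proof.* Both sides are continuous in $t$. For large $\lambda$, Fubini's theorem shows that the Laplace transform of the right side is
$$
\int_0^\infty\cos(\xi r)\,e^{-(\lambda+w_0)r}(1+\hat w)e^{r\hat\nu}\,dr
=\frac\kappa\lambda\int_0^\infty\cos(\xi r)e^{-r\kappa}\,dr
=\frac{\kappa^2}{\lambda(\kappa^2+\xi^2)}.
$$
This is (3.1) with $\mu=\xi^2$. Taking $\xi=0$ gives the total mass. $\square$

On $\mathcal O=(0,\pi)$, any identity of the form (3.6) with a finite measure gives

$$
S(t)\bar v(x)=\int\frac{\tilde v(x+r)+\tilde v(x-r)}2\,P_t(dr), \tag{3.7}
$$

where $\tilde v$ is the odd $2\pi$-periodic extension of $\bar v$. It suffices to check this on the functions $\sin jx$.

## 4 The contraction property

We shall show that $\nu$ cannot have a first zero. The argument requires the following test function.

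### 4.1 A barrier

**Lemma 4.1.** Let $q\in C^2[0,1]$ be convex, with $q(0)>0$ and $q'(0)>0$. Put
$$g=q^4,\qquad K(x)=\int_x^1g,\qquad z=1+x.$$
There are $b,c\in\mathbb R$ such that
$$
\Phi=zg'-2g+b(K+zg)-czK \tag{4.1}
$$
satisfies $\Phi(0)=0$ and $\Phi>0$ on $(0,1]$.

*Proof.* By homogeneity assume $q'(0)=1$. Put $y=q(0)$ and $Y=y+x$. Convexity gives $q\ge Y$, so
$$K(0)\ge\int_0^1Y^4\,dx>y^4+2y^3+2y^2.$$
Define $\sigma>0$ by $K(0)=y^4+2y^3+(2+\sigma)y^2$. Let $\bar\Phi$ be the expression (4.1) with $g$ and $K$ replaced by
$$\bar g=Y^4,\qquad \bar K(x)=K(0)-\int_0^x\bar g.$$

*Step 1: choice of $b$ and $c$.* Differentiation gives
$$
\bar\Phi'=z\bar g''-\bar g'+bz\bar g'-c(\bar K-z\bar g).
$$
After division by $y^2$, the conditions $\bar\Phi(0)=\bar\Phi'(0)=0$ read
$$
\begin{aligned}
4y-2y^2+b(2y^2+2y+2+\sigma)-c(y^2+2y+2+\sigma)&=0,\\
12-4y+4by-c(2y+2+\sigma)&=0.
\end{aligned}
$$
With $D=2\sigma y^2+(2+\sigma)^2$, their solution is
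$$
Db=2\sigma(y^2-4y+6)+8y+24,\qquad Dc=-4\sigma(y-3)+16y+24.
$$
Adding these gives $D(b+c)=2\sigma(y^2-6y+12)+24y+48$. Both quadratic polynomials in $y$ are positive, so
$$
b>0,\qquad c>-b. \tag{4.2}
$$

*Step 2: $\bar\Phi$ is strictly convex.* We have
$$
\begin{aligned}
\bar\Phi''&=z\bar g'''+b(\bar g'+z\bar g'')+c(2\bar g+z\bar g')\\
&=4Y\Big[6z+bY(Y+3z)+\frac c2\,Y^2(Y+2z)\Big].
\end{aligned}
$$
Multiply the bracket by $D$. Discard the positive contributions of $(2+\sigma)^2$, $8y+24$ and $16y+24$. What remains is $2\sigma B$, where
$$
B=6zy^2+(y^2-4y+6)Y(Y+3z)-(y-3)Y^2(Y+2z).
$$
Since $Y=y-1+z$, we have $Y(Y+2z)=(y-1)(Y+3z)+3z^2$. Therefore
$$
B=6zy^2+3Y(Y+3z)-3z^2Y(y-3).
$$
This is positive if $y\le3$. If $y>3$, use $z\le2$ and $Y\le y+1$ to get
$$3z^2Y(y-3)\le6z(y+1)(y-3)<6zy^2,$$
so again $B>0$. Hence $\bar\Phi''>0$, and Step 1 gives $\bar\Phi>0$ on $(0,1]$.

*Step 3: comparison.* Put $G=g-\bar g$. Then $G(0)=G'(0)=0$ and
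$$
\Phi-\bar\Phi=zG'+(bz-2)G-(b-cz)\int_0^xG. \tag{4.3}
$$
In particular $\Phi(0)=0$. The function
$$
\frac{G(x)}x=\frac{q-Y}{x}\,(q^3+q^2Y+qY^2+Y^3)
$$
is nonnegative and nondecreasing, because both factors are. Consequently, for $0<x\le1$,
$$
zG'\ge\frac{1+x}x\,G\ge2G,\qquad 0\le\int_0^xG\le\frac G2.
$$
By (4.2), $b-cz\le b(1+z)\le2bz$. The right side of (4.3) is thus at least $2G+(bz-2)G-bzG=0$. Hence $\Phi\ge\bar\Phi>0$ on $(0,1]$. $\square$

### 4.2 Positivity of the averaging measure

**Theorem 4.2.** Assume Hypotheses 2.1 and 2.2. Then:

1. $\hat k^{-1/2}$ is a Bernstein function;
2. for every $t\ge0$, (3.6) holds with a probability measure $P_t$ on $[0,\infty)$;
3. on $\mathcal O=(0,\pi)$, $\|S(t)\|_p\le1$ for all $t\ge0$ and $1\le p\le\infty$.

*Proof.* *Step 1: smooth kernels.* Suppose that $k_0=0$ and $k_1=q^4$, where $q$ is smooth and bounded, has bounded derivatives, and satisfies $q>0$, $q'<0$, $q''>0$. By Remark 3.2 we may assume $q(0)=1$. Then $\nu$ is continuous, and (3.3) gives $\nu(0)=2q''(0)>0$. We claim that $\nu>0$ everywhere.

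Differentiating $\kappa^2\hat k=1$ gives $2\kappa'\hat k+\kappa\hat k'=0$. Insert $\kappa=\lambda+w_0-\hat\nu$ and invert the Laplace transform:
$$
k(t)-tk_1(t)-w_0tk(t)+\int_0^t(t+r)k(t-r)\nu(r)\,dr=0.
$$
With $\varphi(t,r)=(t+r)k(t-r)$, this says
$$
\partial_r\varphi(t,0)-w_0\varphi(t,0)+\int_0^t\varphi(t,r)\nu(r)\,dr=0\qquad(t>0). \tag{4.4}
$$

Suppose that $\nu$ has a first zero $t_0>0$. Replacing $k_1$ by $k_1(t_0\,\cdot)$ replaces $\nu$ by $t_0^2\nu(t_0\,\cdot)$, so we may take $t_0=1$. Define
$$
\Lambda\phi=\phi'(0)-w_0\phi(0)+\int_0^1\phi\,\nu\,dx.
$$
Put $g(x)=k_1(1-x)$, $K(x)=k(1-x)=\int_x^1g$ and $z=1+x$. At $(t,r)=(1,x)$ we have
$$
\varphi=zK,\qquad\partial_t\varphi=K+zg,\qquad\partial_t^2\varphi=2g-zg'.
$$
On the diagonal $r=t$ we have $\varphi=0$ and $\partial_t\varphi=2t$. Hence (4.4) and its first two derivatives at $t=1$ give
$$
\Lambda(zK)=0,\qquad\Lambda(K+zg)=0,\qquad\Lambda(zg'-2g)=2\nu(1).
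$$

Apply Lemma 4.1 to the function $x\mapsto q(1-x)$. The resulting $\Phi$ satisfies $\Phi(0)=0$ and $\Phi'(0)\ge0$, and $\Phi\nu>0$ on $(0,1)$. Therefore
$$
2\nu(1)=\Lambda\Phi=\Phi'(0)+\int_0^1\Phi\nu\,dx>0,
$$
a contradiction. This proves the claim.

Since $w\ge0$ and $\nu>0$, the measure (3.5) is positive, which proves assertion 2. Also, (3.4) becomes
$$
\kappa(\lambda)=\lambda+w(\infty)+\int_0^\infty(1-e^{-\lambda r})\nu(r)\,dr.
$$
This holds for large $\lambda$, hence for all $\lambda>0$ by analyticity, and proves assertion 1.

*Step 2: general kernels.* Set
$$
q_\varepsilon(t)=\max\Big\{k_1(t+\varepsilon)^{1/4},\ (5k_0/\varepsilon)^{1/4}(1-t/\varepsilon)_+\Big\}.
$$
This function is bounded, Lipschitz, convex and nonincreasing on $[0,\infty)$. The fourth power of the second entry has integral $k_0$ and is supported in $[0,\varepsilon]$. Hence $\int_0^tq_\varepsilon^4\to k(t)$ for every $t>0$, and these integrals are at most $C(1+t)$.

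Mollify $q_\varepsilon$ using its values to the right, and add a small multiple of $e^{-t}$. This approximates $q_\varepsilon$ uniformly by functions as in Step 1. We obtain kernels $k^\varepsilon$ covered by Step 1 such that $k^\varepsilon\to k$ in $L^1_{\rm loc}$ and $\hat k^\varepsilon\to\hat k$ on $(0,\infty)$.

Finite pointwise limits of Bernstein functions are Bernstein functions [8, Chapter 3], so assertion 1 follows. By Lemma 3.1, the continuous function $\xi\mapsto s_{\xi^2}(t)$ is a pointwise limit of characteristic functions of symmetric laws. Lévy's continuity theorem gives assertion 2.

Finally, (3.7) writes the odd extension of $S(t)\bar v$ as an average of translates of $\tilde v$. Translations preserve the $L^p$ norm over a period, and assertion 3 follows. $\square$

## 5 Lower bounds

### 5.1 Failure of contractivity below order five

In this subsection $\mathcal O=(0,\pi)$.

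**Lemma 5.1.** Let $k_1\in W^{2,\infty}(\mathbb R_+)$. Suppose that $k_1''(0+)$ exists and
$$
4k_1(0)k_1''(0+)<3k_1'(0)^2. \tag{5.1}
$$
Then there are $A,T>0$ and $\bar v\in C_c^\infty(0,\pi)$, with $0\le\bar v\le1$, such that the resolvent of $(k_0,Ak_1)$ satisfies
$$S(T)\bar v(\pi/2)>1$$
for all sufficiently small $k_0>0$.

*Proof.* Condition (5.1) forces $k_1(0)>0$, so we may normalise $k_1(0)=1$. First take $k_0=0$. By (3.3), $\nu(0+)<0$. By (3.5),
$$
\lim_{r\uparrow T}\varrho(T,r)=e^{-w_0T}\big(w_0+T\nu(0+)\big).
$$
Choose $T$ so large that this is negative. Then $\varrho(T,\cdot)<0$ on an open interval $I\subset(0,T)$.

Choose an even function $u\in C_c^\infty(-2T,2T)$ with $0\le u\le1$, equal to $1$ on $[0,T]\setminus I$ but not on all of $I$. Since $P_T$ has mass $1$,
$$
\int u\,dP_T=1-\int_I(1-u(r))\varrho(T,r)\,dr>1.
$$

Take $A=\alpha^2$ with $0<2\alpha T<\pi/2$, and put $\bar v(x)=u((x-\pi/2)/\alpha)$. By Remark 3.2 and (3.7), the resolvent of $(0,Ak_1)$ satisfies
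$$S(T)\bar v(\pi/2)=\int u\,dP_T>1.$$
The sine coefficients of $\bar v$ are absolutely summable. By Lemma 3.1 and dominated convergence, the inequality persists for small $k_0>0$. $\square$

**Theorem 5.2.**

1. Fix $k_0>0$ and a real $n\ge2$. Then $\|S(t)\|_\infty\le1$ holds for all $t\ge0$ and all $n$-monotone kernels if and only if $n\ge5$. For $n<5$ it fails for a strictly positive kernel that is both $n$-monotone and 3-monotone, with a smooth datum $0\le\bar v\le1$.

2. Let $k_1$ be 3-monotone. Then $k_1^{1/4}$ is convex if and only if, for all $k_0,A,\tau>0$, the resolvent of $(k_0,Ak_1(\tau+\cdot))$ is a contraction on $L^\infty$ at all times.

*Proof.* In both assertions, contractivity follows from Theorem 4.2 and Remark 2.4.

For the converse in assertion 1, let $a=\max\{n,3\}-1\in[2,4)$. For the kernel $(1-t)_+^a$,
$$4k_1(0)k_1''(0)-3k_1'(0)^2=a(a-4)<0.$$
Hence $(1-t)_+^a+\varepsilon e^{-t}$ satisfies (5.1) for small $\varepsilon>0$. It is positive and $(a+1)$-monotone. Apply Lemma 5.1, and use Remark 3.2 to obtain the prescribed $k_0$.

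For the converse in assertion 2, note that $k_1''(t)=2\varpi((t,\infty))$ almost everywhere. Thus every translate $k_1(\tau+\cdot)$ with $\tau>0$ lies in $W^{2,\infty}$, and its second derivative has a right limit at $0$. Almost everywhere on $\{k_1>0\}$,
$$
(k_1^{1/4})''=\tfrac1{16}k_1^{-7/4}\big(4k_1k_1''-3(k_1')^2\big).
$$
If this is nonnegative, then $k_1^{1/4}$ is convex on the interval $\{k_1>0\}$. It is then convex everywhere, being continuous, nonincreasing and zero beyond that interval. So if $k_1^{1/4}$ is not convex, some translate satisfies (5.1), and Lemma 5.1 applies. $\square$

In these examples $\|S(T)\|_p>1$ also for all large finite $p$, since $L^p$ norms converge to the supremum norm.

### 5.2 Failure of uniform bounds

**Theorem 5.3.** Let $1\le p\le\infty$ and $p\ne2$.

1. Let $\mathcal O=(0,\pi)$ and $k_0>0$. For every $N\ge1$ there is a 2-monotone kernel, a sum of $N$ triangular functions, such that
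$$\sup_{t\ge0}\|S(t)\|_p\ge\tfrac15N^{|1/2-1/p|}.$$

2. Let $\mathcal O\subset\mathbb R^d$ be a bounded domain with $d\ge2$. Then $\sup_{t\ge0}\|S(t)\|_p$ is unbounded over the pairs $k_0=\varepsilon$, $k_1(t)=e^{-\varepsilon t}$, $\varepsilon>0$.

*Proof of assertion 1.* By duality assume $p>2$. By Remark 3.2 we are free to choose $k_0$. We construct $N$ almost undamped wave packets with different speeds and make them meet.

Let $M\to\infty$ through multiples of $N!$. For $1\le j\le N$ put
$$
\omega_j=M^{3^j},\qquad\tau_j=2\pi/\omega_j,\qquad\xi_j=\omega_j/j\in\mathbb N,\qquad c_j=2j/3.
$$
Define
$$
k_0=\omega_N^{-3},\qquad k_1(t)=\sum_{j=1}^N(2j-1)(1-t/\tau_j)_+.
$$
We claim that, for each fixed $j$ and $l\in\mathbb Z$,
$$
e^{-i\omega_jt}s_{(\xi_j+l)^2}(t)\longrightarrow\tfrac13e^{ic_jlt}\quad\text{weakly* in }L^\infty(\mathbb R_+). \tag{5.2}
$$

Fix $\lambda>0$, and write $\zeta=\lambda+i\omega_j$ and $\xi=\xi_j+l$. The Laplace transform of $(1-t/\tau)_+$ at $\zeta$ is
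$$\frac1\zeta-\frac{1-e^{-\zeta\tau}}{\tau\zeta^2},$$
and has modulus at most $\tau/2$. Thus $k_0$ and the triangles of index $a>j$ contribute $O(1/\omega_j)$ to $\xi^2(k_0+\hat k_1(\zeta))$.

For $a\le j$ we have $\omega_j\tau_a\in2\pi\mathbb Z$, so $(1-e^{-\zeta\tau_a})/\tau_a\to\lambda$. Also $\sum_{a\le j}(2a-1)=j^2$ and $j^2\xi^2/\zeta^2\to-1$. It follows that
$$
\zeta+\xi^2(k_0+\hat k_1(\zeta))
=\frac{(\zeta-ij\xi)(\zeta+ij\xi)}\zeta+\lambda+o(1)
\longrightarrow3\lambda-2ijl.
$$
By (3.1), the Laplace transforms of the two sides of (5.2) therefore agree in the limit. The functions are bounded by $1$, and the exponentials $e^{-\lambda t}$ span a dense subspace of $L^1(\mathbb R_+)$. This proves (5.2).

Put $t_0=1/N$ and $h=1/(2N)$. Choose $\psi\in C_c^\infty(1,1+h)$ with $0\le\psi\le1$ and $\|\psi\|_2^2\ge h/2$. The functions $\psi_j=\psi(\cdot-c_jt_0)$ have disjoint supports in $(0,\pi)$. Set
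$$
u=\sum_j\psi_je^{i\xi_jx},\qquad\chi_t=\psi\sum_je^{i(\xi_jx+\omega_jt)}.
$$

Compute $\langle S(t)u,\chi_t\rangle$ by Parseval's identity on $\mathbb R/2\pi\mathbb Z$, extending $u$ as an odd function and $\chi_t$ by zero. The frequencies $\pm\xi_j$ move apart, and $|s_\mu|\le1$. Hence the terms that pair different frequencies tend to zero, uniformly in $t$. The remaining terms are absolutely convergent sums over $l$, to which (5.2) applies. Consequently, weakly* in $t$,
$$
\langle S(t)u,\chi_t\rangle\longrightarrow\frac13\sum_j\int\psi_j(x+c_jt)\psi(x)\,dx,
$$
where $\psi_j$ is understood periodically. The limit is continuous and equals $\frac N3\|\psi\|_2^2$ at $t_0$.

On the other hand,
$$
\|u\|_p\le(Nh)^{1/p},\qquad\|\chi_t\|_{p'}\le h^{1/2-1/p}\|\chi_t\|_2,
$$
and $\|\chi_t\|_2\to\sqrt N\|\psi\|_2$ uniformly in $t$. Weak* lower semicontinuity of the supremum norm now gives
$$
\liminf_{M\to\infty}\ \sup_t\|S(t)\|_p\ge\frac{N^{1/2-1/p}\|\psi\|_2}{3\sqrt h}\ge\frac{N^{1/2-1/p}}{3\sqrt2}.
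$$
Since $3\sqrt2<5$, any sufficiently large $M$ will do.

*Proof of assertion 2.* As $\varepsilon\to0$ we have $k(t)\to t$. By Lemma 3.1, $S(t)\to\cos(t\sqrt{-\Delta})$ strongly in $L^2(\mathcal O)$. A uniform bound would therefore give
$$\|\cos(t\sqrt{-\Delta})u\|_p\le C\|u\|_p\qquad(t\ge0,\ u\in C_c^\infty(\mathcal O)).$$
By finite propagation speed and rescaling, the same estimate would hold for all $u\in C_c^\infty(\mathbb R^d)$. This contradicts Littman's theorem [5] that $\cos(t\sqrt{-\Delta})$, $t\ne0$, is unbounded on $L^p(\mathbb R^d)$ when $d\ge2$ and $p\ne2$. $\square$

## 6 The optimal control problem

We return to (1.1) on $\mathcal O=(0,\pi)$, with $\bar v\in L^2(\mathcal O)$.

**Hypothesis 6.1.** The covariance $Q$ is of trace class. The function $f$ is measurable, $f(\cdot,0)$ is bounded, and $f(t,\cdot)$ has Lipschitz constant at most $L$. Admissible controls are predictable and satisfy $|\gamma(t,x)|\le R$.

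By Lemma 3.1, $S$ is a strongly continuous family of contractions on $L^2$. Picard iteration in $C([0,T];L^2(\Omega;L^2(\mathcal O)))$ therefore gives a unique mild solution
$$
v(t)=S(t)\bar v+\int_0^tS(t-r)\big[f(r,v(r))+\sqrt Q\gamma(r)\big]dr+\int_0^tS(t-r)\sqrt Q\,dW(r).
$$
Under Hypothesis 2.2 it obeys the same stability estimate as the equation without memory.

**Proposition 6.2.** Assume Hypotheses 2.1, 2.2 and 6.1. Let $v_1,v_2$ be driven by the same noise, with data $\bar v_1,\bar v_2$ and controls $\gamma_1,\gamma_2$. For $1\le p\le\infty$ and each $t$, almost surely,
$$
\|v_1(t)-v_2(t)\|_p\le e^{Lt}\|\bar v_1-\bar v_2\|_p+\int_0^te^{L(t-r)}\|\sqrt Q(\gamma_1-\gamma_2)(r)\|_p\,dr.
$$

*Proof.* The right side, denoted by $B(t)$, satisfies
$$
B(t)=\|\bar v_1-\bar v_2\|_p+\int_0^t\big(LB(r)+\|\sqrt Q(\gamma_1-\gamma_2)(r)\|_p\big)dr.
$$
Start both Picard iterations from zero. The stochastic convolutions cancel in their difference. By Theorem 4.2 and induction, the difference of each pair of iterates has norm at most $B(t)$. The $L^p$ norm is lower semicontinuous under $L^2$ convergence, so the bound passes to the limit. $\square$

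The threshold also affects the optimal control itself. Take $f=0$ and $Q=e^{2\varepsilon\Delta}$ with $\varepsilon>0$. Consider the following cost, of the form used in [4]:
$$
\mathbb J(\gamma)=\mathbb E\int_0^T\!\!\int_{\mathcal O}|\gamma|\,dx\,dt+\mathbb E\int_{\mathcal O}\phi(v(T,x))\,dx,\qquad\phi\in C^1,\quad|\phi'|\le1.
$$
A unit of control costs at least as much as a unit change of the final temperature can save. Without memory, it never pays to act.

**Proposition 6.3.** Under Hypotheses 2.1 and 2.2, and in particular for every 5-monotone kernel, $\gamma=0$ is optimal for all $T,\varepsilon,R,\phi$ and $\bar v$.

Conversely, let $2\le n<5$, $k_0>0$, $\bar v\in L^2(\mathcal O)$ and $\phi(v)=-\sqrt{1+v^2}$. There are a positive kernel, both $n$-monotone and 3-monotone, and $T,\varepsilon,R>0$ for which $\gamma=0$ is not optimal.

*Proof.* Write $v^\gamma$ for the solution with control $\gamma$. The operator $\sqrt Q=e^{\varepsilon\Delta}$ is a contraction on $L^1$. Proposition 6.2 with $p=1$ gives
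$$
\mathbb J(\gamma)-\mathbb J(0)\ge\mathbb E\int_0^T\|\gamma\|_1\,dt-\mathbb E\|v^\gamma(T)-v^0(T)\|_1\ge0.
$$

For the converse, Theorem 5.2 provides a kernel and a time $T$ with $\|S(T)\|_1=\|S(T)\|_\infty>1$. Choose a real $u\in C_c^\infty(\mathcal O)$ with $\|S(T)u\|_1>\|u\|_1$. By strong continuity, for small $\varepsilon,\eta>0$ the function
$$
u_T=\frac1\eta\int_0^\eta S(T-r)e^{\varepsilon\Delta}u\,dr
$$
satisfies $\|u_T\|_1>\|u\|_1$.

The control $\gamma_A(t)=A\eta^{-1}\mathbf 1_{[0,\eta]}(t)\,u$ gives $v^{\gamma_A}(T)=v^0(T)+Au_T$. Since $\phi(v)\le-|v|$,
$$
\mathbb J(\gamma_A)\le A\big(\|u\|_1-\|u_T\|_1\big)+\mathbb E\|v^0(T)\|_1.
$$
For large $A$ this is smaller than $\mathbb J(0)$. Take $R=A\|u\|_\infty/\eta$. $\square$
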